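# External Field Thresholds for Two-State Spin Systems without Hard Constraints on Graphs of Bounded Connective Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can a strong external field make a two-state spin system tractable on all graphs whose self-avoiding trees grow at a bounded rate? We study systems without hard constraints, with inverse temperatures of either sign and absolute value at most $J$, on graphs of connective constant at most $\Delta>\coth J$. The answer depends on the sign of a parameter $\alpha$ that bounds how strongly one neighbor can oppose the field.

For $\alpha\le0$ we give an explicit field threshold that does not involve the maximum degree (when $\alpha<0$ we assume that $\coth J$ is not an integer). For $\alpha>0$ we give a threshold that is linear in the maximum degree. Above these thresholds there is strong spatial mixing, with a polynomial prefactor, and an FPTAS. For integer $\Delta$ both thresholds are exact: below them there is no FPRAS unless NP = RP.

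If $\alpha>0$ and the degree is unrestricted, no field suffices for any real $\Delta>\coth J$, again unless NP = RP. This holds already for the antiferromagnetic Ising model with an arbitrary fixed uniform field.

## I. Introduction

Many counting problems ask for the partition function of a spin system. By self-reducibility [1], it is enough to estimate conditional marginal probabilities. Weitz [2] and Bandyopadhyay and Gamarnik [3] showed how to do this deterministically when correlations decay. For two-state systems one runs a recursion on Weitz's self-avoiding tree and stops at logarithmic height.

On graphs of bounded degree the method is well understood. For antiferromagnetic systems it works up to the uniqueness thresholds of regular trees, by Weitz [2], Sinclair, Srivastava and Thurley [4], and Li, Lu and Yin [5]. Inside the non-uniqueness region approximation is hard, by Sly and Sun [6] and Galanis, Štefankovič and Vigoda [7].

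The maximum degree can be a poor measure of a graph. Following Mossel and Sly [8], Zhang [9] considered graphs whose average degree along self-avoiding paths is bounded. He gave two sufficient conditions for strong spatial mixing: a small inverse temperature, or a uniformly large external field. His algorithmic result [9, Theorem 2.3] is stated for both conditions under a different hypothesis, which bounds only the growth of the self-avoiding tree. In later terminology, it bounds the connective constant.

For the hard-core model, the connective constant can replace the maximum degree. This was proved by Sinclair, Srivastava and Yin [10] and, in optimal form for integer values, by Sinclair, Srivastava, Štefankovič and Yin [11]. Chen, Shao and Shi [12] studied zero-freeness in the same setting. It is remarked in [10] that the framework extends to the antiferromagnetic Ising model, with details deferred. Without hard constraints, however, the results we know, by Efthymiou [13] for Ising Glauber dynamics and by Li and Yang [14] for multi-spin systems, assume $\Delta\tanh J<1$ and gain nothing from the field.

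In this paper we ask what the field can do when $\Delta\tanh J>1$. The answer is governed by the parameter $\alpha_{\max}$ of [9].

- If $\alpha_{\max}\le0$, no neighbor can oppose the field. Then the regular-tree threshold suffices, whatever the maximum degree is (for $\alpha_{\max}<0$ we assume $\coth J\notin\mathbb Z$). This carries the theorem of [11] over to soft constraints, with edge-dependent interactions of both signs.
- If $\alpha_{\max}>0$, the field must pay for every neighbor, including those that add nothing to the growth. We give the threshold in terms of the connective constant and the maximum degree together.

Both thresholds are exact for integer $\Delta$. When $\alpha_{\max}>0$ and the degree is unrestricted, the problem is hard for every field and every real $\Delta>\coth J$. Hence the field clause of [9, Theorem 2.3] cannot hold as stated unless NP = RP, and for the antiferromagnetic Ising model the condition $\Delta\tanh J<1$ is optimal at every fixed field.

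Our proof uses the potential of [5] and the idea, from [10], [11], of measuring errors in an $\ell_q$ norm. The new ingredient is a single monotone function $Q$. It selects the exponent $q$, controls all degrees and interaction strengths at once, and decides whether the worst regular tree is the one of largest degree. The hardness proofs reduce from [6] by means of pendant gadgets that adjust the field. Such gadgets, including a triangle for a degenerate case, appear in [15].

Section II contains the definitions and main results. Section III proves strong spatial mixing. Section IV gives the algorithm and the hardness proofs, and Section V concludes. Two calculus lemmas are proved in the Appendix.

## II. Preliminaries and Main Results

### A. Two-State Spin Systems

Let $G=(V,E)$ be a simple graph with $n$ vertices. A two-state spin system without hard constraints is the distribution on $\{\pm1\}^V$ given by

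$$P_G(X=\sigma)=\frac1{Z(G)}\exp\Big(\sum_{(i,j)\in E}\beta_{ij}(\sigma_i,\sigma_j)+\sum_{i\in V}B_i\sigma_i\Big),$$

where all values are finite and $\beta_{ij}(\sigma,\tau)=\beta_{ji}(\tau,\sigma)$. Up to an additive constant we can write

$$\beta_{ij}(\sigma,\tau)=J_{ij}\sigma\tau+u_{ij}\sigma+u_{ji}\tau .$$

We call $J_{ij}$ the inverse temperature and $B_i$ the external field. The system is the Ising model with couplings $J_{ij}$ and fields $H_i=B_i+\sum_{j\sim i}u_{ij}$, which we call its *Ising form*. Following [9], put

$$\alpha_{\max}=\max_{i\sim j}\ \max_{\tau=\pm1}\{\beta_{ij}(-,\tau)-\beta_{ij}(+,\tau)\}=\max_{i\sim j}2(|J_{ij}|-u_{ij}),$$

where both orientations of each edge are included.

A *$(J,\alpha,B)$-system* is one with $|J_{ij}|\le J$ on all edges, $\alpha_{\max}\le\alpha$, and $B_i\ge B$ at all vertices. Every such system satisfies

$$|H_i|\ \ge\ B-\frac\alpha2\deg(i)+\sum_{j\sim i}|J_{ij}|\qquad(i\in V).\tag{1}$$

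The *homogeneous antiferromagnet* $(J,u,B)$ has $\beta_{ij}(\sigma,\tau)=-J\sigma\tau+u(\sigma+\tau)$ on every edge and $B_i=B$ at every vertex. Relative to a mixed edge, its $(+,+)$ and $(-,-)$ edges have weights $\gamma_\pm=e^{-2J\pm2u}$. Thus $\alpha_{\max}=-\log\gamma_+$. The Ising model is the case $u=0$.

### B. Definitions and Notations

**Definition 2.1** (Growth) Let $N(v,t)$ be the number of self-avoiding paths of length $t$ starting at $v$. The graph has *growth* $(M,\Delta)$ if $N(v,t)\le M\Delta^t$ for all $v$ and all $t\ge0$. A family has *connective constant at most* $\Delta$ if its graphs have growth $(M,\Delta)$ with $M$ bounded by a fixed polynomial in $n$.

This is the definition used in [14]. It is implied by the definition in [10], [11]. By submultiplicativity it is also implied by the hypothesis of [9, Theorem 2.3], with $\Delta=d-1$ in the notation there. Our hard instances have constant $M$.

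**Definition 2.2** (Self-Avoiding Tree) The tree $T_{saw(v)}$ consists of the self-avoiding paths from $v$, together with a leaf for each step that closes a cycle. Such a leaf is fixed to $+$ or $-$ by a rule that depends only on the cycle and on an ordering of the edges. Given a configuration $\zeta_\Lambda$ on $\Lambda\subseteq V$, each copy of $i\in\Lambda$ becomes a leaf fixed to $\zeta_i$. Copies inherit the couplings and fields of the Ising form.

A free copy of $i$ has the same degree and the same incident couplings as $i$.

**Proposition 2.1** (Weitz [2]; see also [9, Proposition 2.1]) *For $v\notin\Lambda$,*
$$P_G(X_v=+\mid\zeta_\Lambda)=P_{T_{saw(v)}}(X_v=+\mid\zeta_\Lambda).$$

For $I>0$ and $x\in[-\infty,\infty]$ define

$$\phi_I(x)=\operatorname{artanh}(\tanh I\tanh x),\qquad \phi_I'(x)=\frac{\sinh2I}{\cosh2I+\cosh2x}\le\tanh I .$$

In a rooted tree, let $x_i$ be half the log-odds of $X_i=+$ in the subtree rooted at $i$. Fixed vertices have $x_i=\pm\infty$, and free vertices satisfy

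$$x_i=H_i+\sum_{j\text{ child of }i}\operatorname{sgn}(J_{ij})\,\phi_{|J_{ij}|}(x_j).\tag{2}$$

For real $d>\coth J$, let $\hat x_d>0$ solve $d\,\phi_J'(\hat x_d)=1$, that is, $\cosh2\hat x_d=d\sinh2J-\cosh2J$. Put

$$B_c(d,J)=\hat x_d+d\,\phi_J(\hat x_d),\qquad b(d)=B_c(d,J)-(d+1)J .$$

The fixed point of $x\mapsto H-d\phi_J(x)$ is repelling exactly when $|H|<B_c(d,J)$. For integer $d$ this is the interior of the non-uniqueness region of the antiferromagnetic Ising model on the $(d+1)$-regular tree (see [5]).

**Proposition 2.2** *Let $k>\coth J$ be an integer and $|H|<B_c(k,J)$. Consider the Ising model with coupling $-J$ and uniform field $H$.*

*(a) On the $(k+1)$-regular tree, the root marginals under the all-plus and all-minus conditions at height $t$ differ by at least a positive constant independent of $t$.*

*(b) (Sly and Sun [6, Theorem 2]) Unless NP = RP, there is no FPRAS for its partition function on $(k+1)$-regular graphs.*

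An FPTAS is a deterministic algorithm that outputs $Z(G)$ within a factor $1\pm\epsilon$ in time polynomial in the input size and $1/\epsilon$. An FPRAS is its randomized version.

### C. Main Results

Fix $J>0$, a real number $\alpha$, a degree bound $D\in\mathbb N\cup\{\infty\}$, and a real number $\Delta$. In Theorems 2.1–2.3 we assume

$$\coth J<\Delta\le D-1,\qquad\text{and}\qquad \coth J\notin\mathbb Z\ \text{ if }\alpha<0 .$$

For $\Delta<\coth J$ there is an FPTAS for all fields [9], [14]. Let $\mathcal D$ consist of $\Delta$ and the integers in $(\coth J,\Delta)$. Define

$$B^*=\begin{cases}\displaystyle\max_{d\in\mathcal D}\Big\{b(d)+\frac\alpha2(d+1)\Big\},&\alpha\le0,\\[2mm] \displaystyle b(\Delta)+\frac\alpha2D,&\alpha>0.\end{cases}$$

Thus $B^*=\infty$ exactly when $\alpha>0$ and $D=\infty$.

**Theorem 2.1** *Let $B>B^*$. There are $C$ and $\kappa<1$, depending only on $J,\alpha,B,\Delta,D$, with the following property. Take any $(J,\alpha,B)$-system on a graph of growth $(M,\Delta)$ and maximum degree at most $D$. Let $v\notin\Lambda$ and $t\ge1$, and let $\zeta_\Lambda,\eta_\Lambda$ agree at all vertices at distance less than $t$ from $v$. Then*

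$$\big|\log P_G(X_v=+\mid\zeta_\Lambda)-\log P_G(X_v=+\mid\eta_\Lambda)\big|\le CM^2\kappa^t .$$

**Theorem 2.2** *Let $B>B^*$. There is an FPTAS for the partition function of $(J,\alpha,B)$-systems on any family of graphs with connective constant at most $\Delta$ and maximum degree at most $D$.*

Remark: Apart from $|J_{ij}|\le J$, the proofs use only (1), so the signs of the $H_i$ may vary. For an Ising model with $|J_{ij}|\le J$, take $\alpha=2J$. The condition becomes

$$\min_i|B_i|>B_c(\Delta,J)+(D-1-\Delta)J .$$

The function $b$ is strictly increasing (Lemma 3.2). So this improves the bound $B_c(D-1,J)$ of [4] whenever $\Delta<D-1$. For subgraphs of $\mathbb Z^2$, one may take $D=4$ and $\Delta=2.68$ [11, Table 1].

Remark: For a homogeneous antiferromagnet with $\gamma_+\ge1$, the number $b(k)+\frac\alpha2(k+1)$ is the largest critical field of the $(k+1)$-regular tree. On this side of the phase diagram, the connective constant therefore replaces the branching number $D-1$ in the theorem of [5]. When $\alpha=0$ and $J\to\infty$, the activity $e^{-2B^*}$ tends to $\Delta^\Delta/(\Delta-1)^{\Delta+1}$, the hard-core bound of [11].

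The random graph $G(n,c/n)$ has connective constant at most $c+\epsilon$ with high probability [10]. Hence for $\alpha\le0$ and $c>\coth J$, Theorem 2.2 applies to it whenever $B$ exceeds the value of $B^*$ at $\Delta=c$.

**Theorem 2.3** *Let $\Delta$ be an integer and $B<B^*<\infty$. There is a constant $M$ such that the following hold for $(J,\alpha,B)$-systems on graphs of growth $(M,\Delta)$ and maximum degree at most $D$.*

*(a) Strong spatial mixing fails: for every $t$, a change of boundary condition at distance $t$ can change a marginal probability by a positive constant independent of $t$.*

*(b) Unless NP = RP, there is no FPRAS for the partition function.*

The last theorem covers $B^*=\infty$. It needs neither an integer $\Delta$ nor varying fields.

**Theorem 2.4** *Fix $J>0$, $|u|<J$, any $B\in\mathbb R$, and any real $\Delta>\coth J$. There are constants $M$, $D$ and $\Delta'<\Delta$ such that, unless NP = RP, the homogeneous antiferromagnet $(J,u,B)$ has no FPRAS on graphs of growth $(M,\Delta')$ and maximum degree at most $D$.*

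Remark: The condition $|u|<J$ says that $\gamma_+,\gamma_-<1$. Given $\alpha>0$, the choice $u=\max(0,J-\alpha/2)$ yields a $(J,\alpha,B)$-system. So with unrestricted degree, the threshold jumps from the finite value $b(\Delta)$ at $\alpha=0$ to infinity at every $\alpha>0$.

Since $\Delta'<\Delta$ and $D$ is finite, all sufficiently large graphs in Theorem 2.4 satisfy the hypothesis of [9, Theorem 2.3] with $d=\Delta+1$. Taking $u=0$ and $B$ large shows that the field clause of that theorem would imply NP = RP. Its proof borrows an estimate that needs a bound on the average degree along paths, and growth alone does not supply one.

## III. Proofs

We first merge the two cases in the definition of $B^*$. If $\alpha\le0$, put $a=-\alpha/2$ and $B_0=B$. If $\alpha>0$, put $a=0$ and $B_0=B-\alpha D/2$. In both cases $a\ge0$, and (1) gives

$$|H_i|\ \ge\ B_0+a\deg(i)+\sum_{j\sim i}|J_{ij}|.\tag{3}$$

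Deleting the edges with $J_{ij}=0$ from the Ising form preserves (3) and all hypotheses on the graph and on distances. So we assume that there are no such edges.

Set $b_a(d)=b(d)-(d+1)a$. For $0\le z\le J$ define

$$\rho(z)=\frac{\cosh2J-\cosh2(J-z)}{\sinh2J},$$

which is increasing and concave, with $\rho(0)=0$. For $d>\coth J$ put

$$\hat z_d=J-\phi_J(\hat x_d),\qquad \nu_d=\tfrac12\rho'(\hat z_d)>0 .$$

As $d$ increases, $\hat z_d$ decreases and $\nu_d$ increases.

**Lemma 3.1** *Let $0<I\le J$, $x\in[-\infty,\infty]$ and $d>\coth J$.*

*(a) $\phi_I'(x)\le\rho\big(I-\phi_I(|x|)\big)$, with equality if $I=J$. In particular $\rho(\hat z_d)=1/d$.*

*(b) $\phi_I'(x)\le d^{-1}\exp\{-2\nu_d(|x|-I-\hat x_d+J)\}$.*

**Lemma 3.2** *The function*

$$Q(z)=\frac{(a+z)\rho'(z)}{2\rho(z)}$$

*is strictly decreasing on $(0,J]$, and $Q<1/2$ if $a=0$. Moreover,*

$$Q(\hat z_d)=d\,\nu_d\,(a+\hat z_d),\qquad b_a'(d)=\frac{1-Q(\hat z_d)}{d\,\nu_d}.$$

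Both lemmas are proved in the Appendix. Lemma 3.2 shows that $b=b_0$ is strictly increasing. Therefore, for either sign of $\alpha$, the hypothesis $B>B^*$ says that

$$g:=B_0-\max_{d\in\mathcal D}b_a(d)>0 .$$

The next lemma is the main estimate. It places no restriction on the number $k$ of children.

**Lemma 3.3** *Suppose $g>0$. There are $p\in[1,\infty)$ and $\kappa\in(0,1)$, depending only on $J,a,B_0,\Delta$, with the following property. Let $k\ge1$ and $I_0,\dots,I_k\in(0,J]$. Let $x_0\in\mathbb R$ and $x_1,\dots,x_k\in[-\infty,\infty]$ satisfy*

$$|x_0|\ \ge\ B_0+(k+1)a+\sum_{j=0}^kI_j-\sum_{j=1}^k\phi_{I_j}(|x_j|).\tag{4}$$

*Put $r_j=\phi_{I_j}'(x_j)$, and define $q\in(1,\infty]$ by $1/p+1/q=1$. Then*

$$\sqrt{r_0}\,\Big(\sum_{j=1}^kr_j^{p/2}\Big)^{1/p}\le\kappa\,\Delta^{-1/q}.\tag{5}$$

**Proof:** For $1\le j\le k$ put $z_j=I_j-\phi_{I_j}(|x_j|)\in[0,J]$, and let

$$S=\sum_{j=1}^k(a+z_j).$$

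Then (4) reads $|x_0|-I_0\ge B_0+a+S$.

For $d>\coth J$ put $\hat S_d=d(a+\hat z_d)$, so that $b_a(d)=\hat x_d-J-a-\hat S_d$. Lemma 3.1 gives $r_j\le\rho(z_j)$ for $j\ge1$, and

$$r_0\le\frac1d\exp\big\{-2\nu_d(B_0-b_a(d))-2\nu_d(S-\hat S_d)\big\}.\tag{6}$$

*Case 1: $Q(\hat z_\Delta)<1$.* Take $d=\Delta$ and define $p>1$ by

$$1/p=Q(\hat z_d)=\nu_d\hat S_d .$$

The logarithmic derivative of $\rho(z)^{p/2}/(a+z)$ is $(pQ(z)-1)/(a+z)$. By Lemma 3.2 it is positive for $z<\hat z_d$ and negative for $z>\hat z_d$. Hence

$$\rho(z)^{p/2}\le d^{-p/2}\,\frac{a+z}{a+\hat z_d}\qquad(0\le z\le J).$$

Summing over $j$ and using $y\le e^{y-1}$, we obtain

$$\sum_{j=1}^kr_j^{p/2}\le d^{1-p/2}\frac S{\hat S_d}\le d^{1-p/2}\exp\{p\nu_d(S-\hat S_d)\}.$$

Multiply the $p$-th root of this bound by the square root of (6). The terms containing $S$ cancel, and the left side of (5) is at most

$$d^{1/p-1}e^{-\nu_d(B_0-b_a(d))}\le\Delta^{-1/q}e^{-\nu_\Delta g}.$$

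So (5) holds with $\kappa=e^{-\nu_\Delta g}$.

*Case 2: $Q(\hat z_\Delta)\ge1$.* Then $a>0$, so $\coth J$ is not an integer. By Lemma 3.2, $b_a$ is decreasing on $[\Delta,\infty)$. It follows that $B_0-b_a(k)\ge g$ for every integer $k>\coth J$. We take $p=1$ and $q=\infty$.

If $k<\coth J$, the left side of (5) is at most $k\tanh J\le\lfloor\coth J\rfloor\tanh J<1$.

If $k>\coth J$, the concavity of $\rho$ gives

$$\sum_{j=1}^kr_j\le\sum_{j=1}^k\Big(\frac1k+2\nu_k(z_j-\hat z_k)\Big)=1+2\nu_k(S-\hat S_k)\le e^{2\nu_k(S-\hat S_k)}.$$

By the Cauchy–Schwarz inequality and (6) with $d=k$,

$$\sqrt{r_0}\sum_{j=1}^k\sqrt{r_j}\le\Big(k\,r_0\sum_{j=1}^kr_j\Big)^{1/2}\le e^{-\nu_kg}\le e^{-\nu_{k_0}g},$$

where $k_0=\lceil\coth J\rceil$. Let $\kappa$ be the larger of the two bounds. $\Box$

We now apply Lemma 3.3 along a tree.

**Theorem 3.1** *Suppose $g>0$, and let $\kappa,q$ be as in Lemma 3.3. Let $T$ be a tree of height at most $t$, with root $0$ and couplings $0<|J_{ij}|\le J$. Call some non-root leaves, including all vertices at height $t$, inputs. Suppose that (3) holds at every vertex other than the root and the inputs.*

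*Give the inputs values in $[-\infty,\infty]$ in two ways that differ only at $m$ vertices of height $t$. Let $x_0$ and $x_0'$ be the root values computed by (2). Then*

$$|x_0-x_0'|\le L\deg(0)\,\kappa^{t-1}\big(m\Delta^{1-t}\big)^{1/q},\qquad L=2\sqrt{2\sinh2J}.$$

**Proof:** We may assume $m\ge1$. Define

$$\Phi_I(x)=\int_0^x\sqrt{\phi_I'(y)}\,dy .$$

Since $\phi_I'(y)\le2\sinh(2J)e^{-2|y|}$, the function $\Phi_I$ maps $[-\infty,\infty]$ homeomorphically onto an interval of length at most $L$. For a non-root vertex $i$ whose parent edge has absolute coupling $I$, put

$$\delta_i=|\Phi_I(x_i)-\Phi_I(x_i')|\le L .$$

Let $i$ be neither the root nor an input. If it has no children, then $\delta_i=0$. Otherwise label its children $1,\dots,k$. Let $I_0$ be the absolute coupling of its parent edge, and $I_j$ that of the edge to child $j$.

Move each $\Phi_{I_j}(x_j)$ linearly to $\Phi_{I_j}(x_j')$ in unit time, and compute the value at $i$ by (2). A value that moves is finite at all intermediate times. By (3) and the triangle inequality, (4) holds throughout, with the value at $i$ in the role of $x_0$.

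The image under $\Phi_{I_0}$ of the value at $i$ moves with speed at most $\sqrt{r_0}\sum_j\sqrt{r_j}\,\delta_j$. Hölder's inequality and (5) now give

$$\delta_i\le\kappa\Delta^{-1/q}\,\|(\delta_1,\dots,\delta_k)\|_q .$$

Let $\delta^{(h)}$ be the vector of the $\delta_i$ at height $h$. Inputs at heights less than $t$ contribute zero, and different vertices have disjoint sets of children. Hence

$$\|\delta^{(h)}\|_q\le\kappa\Delta^{-1/q}\|\delta^{(h+1)}\|_q\quad(1\le h<t),\qquad \|\delta^{(t)}\|_q\le Lm^{1/q}.$$

Finally, $\phi_I'\le\sqrt{\phi_I'}$, so $|x_0-x_0'|\le\|\delta^{(1)}\|_1\le\deg(0)\,\|\delta^{(1)}\|_q$. $\Box$

**Proof of Theorem 2.1:** By Proposition 2.1 we may work on $T_{saw(v)}$. Truncate it at height $t$. The inputs are the fixed leaves and the vertices at height $t$, with their true values under $\zeta_\Lambda$ or $\eta_\Lambda$.

The two assignments agree at heights less than $t$ and at all leaves that close cycles. So $m\le N(v,t)\le M\Delta^t$. Also $\deg(v)\le M\Delta$ and $M\ge1$. Theorem 3.1 gives

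$$|x_0-x_0'|\le L(M\Delta)^2\kappa^{t-1}.\tag{7}$$

The logarithm of the marginal probability is $-\log(1+e^{-2x_0})$, which is a $2$-Lipschitz function of $x_0$. The theorem follows. $\Box$

## IV. Approximating Partition Function

### A. Above the Threshold

Let $V=\{1,\dots,n\}$ and $0<\epsilon\le1$. Put

$$p_j=P_G(X_j=+\mid X_1=\dots=X_{j-1}=+).$$

Then $Z(G)=w_+/\prod_jp_j$, where $w_+$ is the weight of the all-plus configuration. We use Weitz's algorithm.

**Algorithm for Partition Function $Z(G)$**

1. Let $t$ be the least positive integer with $2L(M\Delta)^2\kappa^{t-1}\le\epsilon/(2n)$.
2. For $j=1,\dots,n$, build $T_{saw(j)}$ up to height $t$, with the vertices $1,\dots,j-1$ fixed to $+$. Give the value $0$ to the free vertices at height $t$. Compute the root value $x$ by (2), and set $\hat p_j=(1+e^{-2x})^{-1}$.
3. Output $w_+/\prod_j\hat p_j$.

**Proof of Theorem 2.2:** Theorem 3.1 allows arbitrary input values. So (7) also compares the computed root value with the true one, and $|\log\hat p_j-\log p_j|\le\epsilon/(2n)$. The output is therefore within a factor $e^{\pm\epsilon/2}$ of $Z(G)$.

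Each truncated tree has at most $1+ntM\Delta^t$ vertices. As $M$ is polynomial in $n$, we have $t=O(\log(n/\epsilon))$, so this size is polynomial in $n/\epsilon$. Since $\phi_I'\le1$, rounding errors at most add up over the tree, and polynomial precision suffices. $\Box$

### B. Below the Threshold

Suppose that a vertex with spin $\sigma$ is joined to a leaf with field $y$ by the interaction $-J\sigma\tau+u(\sigma+\tau)$. Summing over the spin $\tau$ of the leaf gives $2e^{u\sigma}\cosh(y+u-J\sigma)$. Up to a constant factor, this adds

$$u-\phi_J(y+u)\tag{8}$$

to the field of the vertex.

**Proof of Theorem 2.3:** If $\alpha\le0$, let $k\in\mathcal D$ attain the maximum defining $B^*$, and put $m=k+1$. If $\alpha>0$, put $k=\Delta$ and $m=D$. In both cases $k$ is an integer with $\coth J<k\le\Delta$, and

$$k+1\le m\le D,\qquad B^*=b(k)+\frac\alpha2m .$$

Take a $(k+1)$-regular graph $G_0$ and attach $m-k-1$ leaves to each vertex. The new graph has maximum degree $m$. A self-avoiding path can meet a leaf only at its two ends, so the growth is $(M,k)$ for a constant $M$.

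Give every edge the interaction $-J\sigma\tau+u(\sigma+\tau)$ with $u=J-\alpha/2$. Then $\alpha_{\max}=\alpha$. Give the vertices of $G_0$ a field $B'$ with

$$\max\{B,\ B^*-B_c(k,J)\}<B'<B^*,$$

and give the leaves a field $y\ge B$. This is a $(J,\alpha,B)$-system.

By (8), summing out the leaves produces the Ising model on $G_0$ with coupling $-J$ and uniform field

$$H=B'+(k+1)u+(m-k-1)\big(u-\phi_J(y+u)\big).$$

As $y\to\infty$,

$$H\to B'+(k+1)J-\frac\alpha2m=B_c(k,J)-(B^*-B')\in\big(0,B_c(k,J)\big).$$

Fix $y$ so large that $0<H<B_c(k,J)$. The two partition functions differ by an explicit factor, so Proposition 2.2(b) gives (b).

For (a), take for $G_0$ the $(k+1)$-regular tree truncated at height $t$, fix its vertices at that height, and apply Proposition 2.2(a). $\Box$

In Theorem 2.4 all vertices must have the same field, so we need more flexible attachments. Fix a homogeneous antiferromagnet $(J,u,B)$.

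A *gadget* is a finite connected graph with a root, which will be identified with a vertex of another graph. Summing over the non-root spins produces a factor proportional to $e^{s\sigma}$, where $\sigma$ is the root spin and the root's own field is not included. We call $s$ the *shift* of the gadget, and write $\Sigma$ for the set of all shifts.

**Lemma 4.1** *If $|u|<J$ and $(u,B)\ne(0,0)$, then $\Sigma$ is dense in $\mathbb R$.*

**Proof:** A single vertex has shift $0$. Identifying roots shows that $\Sigma$ is closed under addition. By (8), joining a new root to the old one shows that $\Sigma$ is closed under the strictly decreasing map

$$F(s)=u-\phi_J(B+u+s).$$

We first find a nonzero shift. If $F(0)\ne0$ we have one, so suppose $F(0)=0$. Then $B\ne0$, since otherwise $u=\phi_J(u)$, which forces $u=0$.

The equation $F(0)=0$ says that the two rows of the matrix with entries $e^{-J\sigma\tau+u(\sigma+\tau)+B\tau}$ have equal sums. Normalize this matrix to a stochastic matrix $W$. It is reversible with respect to the probability vector $\pi(\sigma)\propto e^{B\sigma}$. Its second eigenvalue $\theta=\det W$ is nonzero because $J\ne0$. A triangle rooted at one of its vertices contributes a factor proportional to

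$$\frac{W^3(\sigma,\sigma)}{\pi(\sigma)}=1+\theta^3\Big(\frac1{\pi(\sigma)}-1\Big).$$

This depends on $\sigma$ because $B\ne0$. So the triangle has a nonzero shift.

Now let $s\in\Sigma$ be nonzero. The shifts $F(s),F(2s),\dots$ are distinct and converge to $u-J\operatorname{sgn}(s)$. Since $|u|<J$, this limit has the sign opposite to that of $s$. Thus $\Sigma$ contains an element $s'$ of the opposite sign, and it has infinitely many elements in a bounded interval.

By Dirichlet's approximation theorem, $|ms+m's'|$ can be made arbitrarily small with integers $m,m'\ge1$. Then $(m-1)s+m's'\in\Sigma$ is arbitrarily close to $-s$. So the closure of $\Sigma$ is a closed subgroup of $\mathbb R$. It is not discrete, and hence it equals $\mathbb R$. $\Box$

**Proof of Theorem 2.4:** Since $\Delta>\coth J>1$, we can choose a large odd integer $\ell$ and an integer $k$ with

$$(\coth J)^\ell<k<\Delta^\ell .$$

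Take a $(k+1)$-regular graph $G_0$ and replace each edge by a path of length $\ell$. Attach a gadget of shift $s_1$ to each original vertex, and a gadget of shift $s_2$ to each subdividing vertex.

Summing out the gadgets leaves an Ising model with coupling $-J$. Its fields at the two kinds of vertices are

$$H_1=B+(k+1)u+s_1,\qquad H_2=B+2u+s_2 .$$

Next sum out the subdividing vertices. Each path is symmetric in its two ends, so the result is an Ising model on $G_0$ with a uniform coupling $-J'$ and a uniform field $H'$. Both depend continuously on $(H_1,H_2)$.

At $H_1=H_2=0$ we have $H'=0$ and, since $\ell$ is odd, $\tanh J'=(\tanh J)^\ell>1/k$. Hence

$$k>\coth J'>0,\qquad |H'|<B_c(k,J')$$

hold for all $(H_1,H_2)$ near the origin. By Lemma 4.1 we can fix two gadgets that achieve this. If $u=B=0$, no gadgets are needed. The partition functions differ by an explicit factor, so Proposition 2.2(b) gives hardness.

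It remains to bound the growth. The gadgets have constant size, so the degree is bounded. Each gadget meets the rest of the graph only at its root. A self-avoiding path can therefore use gadgets only in an initial and a final segment of bounded length. In between, it branches at most once every $\ell$ steps, in at most $k$ ways after its first step. Thus $N(v,t)\le Mk^{t/\ell}$ for a constant $M$, and we take $\Delta'=k^{1/\ell}<\Delta$. $\Box$

## V. Conclusion and Further Work

On graphs of connective constant at most $\Delta>\coth J$, an external field helps independently of the maximum degree when no neighbor can oppose it. If a neighbor can oppose it by $\alpha>0$, the required field is $b(\Delta)+\alpha D/2$, and with unrestricted degree no field suffices unless NP = RP. The finite thresholds are exact for integer $\Delta$, under the assumption $\coth J\notin\mathbb Z$ when $\alpha<0$. The infinite threshold is exact for all real $\Delta>\coth J$.

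For non-integer $\Delta$ we have shown only that a finite $B^*$ is sufficient. We have not treated the boundary cases $B=B^*$ and $\Delta=\coth J$. It would also be interesting to classify the homogeneous antiferromagnets with $\gamma_+>1$ and a single uniform field below $B^*$. There the gadget shifts are no longer dense, and the answer may depend on their finer structure.

## Appendix

**Proof of Lemma 3.1:** Since $\phi_I'$ is even, we may assume $x\ge0$. The case $x=\infty$ is immediate, so let $x$ be finite. Put $y=\phi_I(x)$ and $z=I-y\in(0,I]$. From $e^{2y}=\cosh(x+I)/\cosh(x-I)$ we obtain

$$\cosh2y=\frac{1+\cosh2x\cosh2I}{\cosh2x+\cosh2I}.$$

Therefore

$$\phi_I'(x)=\frac{\cosh2I-\cosh2y}{\sinh2I}=\frac{2\sinh z\,\sinh(2I-z)}{\sinh2I}=\frac2{\coth z+\coth(2I-z)}.$$

For fixed $z$, the last expression increases with $I$ and equals $\rho(z)$ at $I=J$. This proves (a).

Differentiating the identity $\phi_J'(x)=\rho(J-\phi_J(x))$ gives

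$$(\log\phi_J')'(x)=-\rho'\big(J-\phi_J(x)\big),\tag{9}$$

which is decreasing in $x\ge0$. So $\log\phi_J'$ is concave on $[0,\infty)$ and lies below its tangent at $\hat x_d$. That is,

$$\phi_J'(x)\le d^{-1}e^{-2\nu_d(x-\hat x_d)}\qquad(x\ge0).$$

Now put $w=x-I$, so that $w+J\ge0$. Then

$$\phi_I'(x)=\tfrac12\big(\tanh(w+2I)-\tanh w\big)\le\tfrac12\big(\tanh(w+2J)-\tanh w\big)=\phi_J'(w+J).$$

Applying the tangent bound at the point $w+J$ proves (b). $\Box$

**Proof of Lemma 3.2:** We have $\rho(z)=2\sinh z\,\sinh(2J-z)/\sinh2J$ and $\rho'(z)=2\sinh(2J-2z)/\sinh2J$. Hence

$$Q(z)=\frac{a+z}{\sinh z}\cdot\frac{\sinh(2J-2z)}{2\sinh(2J-z)}.$$

The first factor is positive and strictly decreasing. On $(0,J)$ the second factor is positive, with logarithmic derivative

$$\coth(2J-z)-2\coth(2J-2z)<0 .$$

So $Q$ is strictly decreasing. If $a=0$, its limit as $z\to0$ is $1/2$. The formula for $Q(\hat z_d)$ follows from $\rho(\hat z_d)=1/d$.

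Finally, differentiate $\log\phi_J'(\hat x_d)=-\log d$ with respect to $d$ and use (9). This shows that $\hat x_d$ has derivative $1/(2d\nu_d)$. Since $b_a(d)=\hat x_d+d\phi_J(\hat x_d)-(d+1)(J+a)$ and $d\phi_J'(\hat x_d)=1$,

$$b_a'(d)=\frac1{d\nu_d}-(a+\hat z_d)=\frac{1-Q(\hat z_d)}{d\nu_d}.\qquad\Box$$
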